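# How Much Content Do Reconstruction and Independence Guarantee? Sharp Worst-Case Limits for Style Transfer with Discrete Content

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoencoder that reconstructs its input and has a style-independent code is known to convert style exactly, provided that the model is deterministic and the content probabilities are distinct. We determine what remains of this guarantee when the code may carry $\delta$ nats about the style and $\nu$ nats of noise. Keeping reconstruction perfect, we compute the least mutual information between content and code over all encoders and all finite style sets. Without noise, for every finite content prior, it is the Itakura–Saito rate–distortion function of the inverse content probability, up to a shift of $\delta$ by at most the largest content probability. For sequences of priors whose log-probabilities become diffuse, we find it up to $o(1)$ for every fixed $(\delta,\nu)\ne(0,0)$, with an explicit constant when either budget is zero. For $n$ independent tokens with randomly drawn laws, the exact conditions guarantee $\Theta(n)$ nats, whereas any fixed relaxation guarantees only $\frac12\log n+O(1)$. The extremal encoders use many styles. For these token priors, however, two styles and a vanishing budget already allow conversion at chance-level token error.

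## 1 Introduction

Many systems for voice conversion and text style transfer are trained on two requirements. The decoder must recover the input from a code and a style label, and the code must reveal nothing about the label (Qian et al., 2019; Shaham et al., 2022). Anonymous (2027) proves that these requirements imply exact conversion when the generator is injective, the generator and encoder are deterministic, and the discrete content prior has no symmetry.

That work names imperfect independence and stochastic generation as directions for further analysis. Its error bounds cover approximate models by assuming that one content receives nearby codes in different styles. This is a statement about paired examples, and an independence penalty does not measure it. The question of what small *statistical* dependence guarantees therefore remains, as does the effect of a little randomness.

We answer both questions for unrestricted encoders with perfect reconstruction. The exact theorem identifies each content by its probability. Under a relaxation, the code still conveys a blurred version of that one number, and in the worst case it conveys essentially nothing else. Residual dependence blurs the number by merging probability mass, while noise blurs it by splitting mass. Finding the largest possible blur is a maximum-entropy problem over random partitions.

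## 2 Notations

Logarithms are natural. We write $H$ for entropy, $h$ for differential entropy, $I$ for mutual information and $h_b$ for binary entropy. The variable $\xi_\eta$ is uniform on $[0,\eta)$ and independent of everything else, and $\lceil x\rceil_\eta=\eta\lceil x/\eta\rceil$.

The function $\psi(b)=e^{-b}+b-1$ is nonnegative and satisfies $|b|\le1+\psi(b)$ and $e^{-b}\le2+2\psi(b)$. The last inequality gives

$$\psi(b+t)\le\psi(b)+5\eta(1+\psi(b))\qquad(|t|\le\eta\le1).\tag{1}$$

## 3 Problem Formulation

The content $S$ has a positive prior $p$ on a finite set $\mathbb S$. Its *surprisal* is $J=-\log p(S)$, and $p_{\max}=\max_s p(s)$.

**Definition 1 (Scheme).** A scheme is a joint law of $S$, a finitely valued style $C$ independent of $S$, and a countably valued code $Z$, such that $S$ is a function of $(Z,C)$. It has *budget* $(\delta,\nu)$ if

$$I(Z;C)\le\delta,\qquad H(Z\mid S,C)\le\nu .$$

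**Definition 2 (Guaranteed content).** $R_p(\delta,\nu)$ is the infimum of $I(S;Z)$ over all schemes with budget $(\delta,\nu)$.

Exact conversion to a fixed style recovers $S$ from $Z$, so it requires $I(S;Z)=H(S)$. More generally, $I(S;Z)$ bounds the content information in the output of every decoder for a fixed target style, even one retrained on parallel data. Lemma 1 of Anonymous (2027) gives $R_p(0,0)=H(S)$ when the values of $p$ are distinct.

## 4 Learning Framework

Definition 1 covers two kinds of perfectly reconstructing autoencoder.

- The generator $X=f(S,C)$ is injective and the encoder may be stochastic. Then $\nu$ bounds $H(Z\mid X)$.
- The generator is stochastic and discrete, $S$ can be read from $X$, and the encoder is deterministic. Then $H(X\mid S,C)\le\nu$ implies the noise bound. Every scheme arises this way, with $X=(S,C,Z)$.

Since $H(Z\mid C)=H(S)+H(Z\mid S,C)$, every scheme satisfies

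$$H(Z)=H(S)+I(Z;C)+H(Z\mid S,C).\tag{2}$$

Small budgets thus also mean nearly minimal code entropy, which is the bottleneck assumption of Anonymous (2027).

We prove four results. **(1)** For every prior, a rate–distortion function bounds $R_p$ from below, and deterministic encoders attain it with at most $p_{\max}$ additional dependence. **(2)** For diffuse priors and any fixed nonzero budget, $R_p$ is a differential entropy of the surprisal minus a universal constant, up to $o(1)$. **(3)** The constant is explicit when either budget is zero. **(4)** For independent tokens with probabilities bounded away from zero, two styles suffice for chance-level conversion error.

## 5 Theoretical Analysis of Guaranteed Content

### 5.1 Data Generation Assumptions

The asymptotic results concern priors $p_n$ with surprisals $J_n$. Put $h_n=h(J_n+\xi_1)$.

**Assumption 1 (Diffuse surprisal).** As $n\to\infty$, we have $\max_s p_n(s)\to0$, and $h(J_n+\xi_\eta)-h_n\to0$ for every fixed $\eta>0$.

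The next two examples satisfy this assumption and have distinct probabilities, so the exact conversion theorem applies to them. Appendix F verifies these claims.

**Example 1 (Zipf vocabulary).** Let $p_n(k)\propto1/k$ on $\{1,\dots,n\}$. Then $H(S)\sim\frac12\log n$ and $h_n=\log\log n+o(1)$.

**Example 2 (Independent tokens).** Draw laws $q_1,q_2,\dots$ on a fixed alphabet of at least two letters, independently from one absolutely continuous distribution on the simplex, with all entries at least $\kappa>0$. Let $p_n=q_1\otimes\dots\otimes q_n$. Almost surely, $H(S)=\Theta(n)$ and

$$h_n=\tfrac12\log(2\pi e\,nv)+o(1),\qquad v=\mathbb E\,\mathrm{Var}_{s\sim q_1}\log q_1(s)>0 .$$

### 5.2 What Every Autoencoder Preserves

A *marked partition* is a random sequence $(V_i,B_i)_{i\ge1}$ with $V_i\ge0$, $\sum_iV_i=1$ and $B_i\in\mathbb R$. Select index $i$ with probability $V_i$. We call the resulting pair $(A,B)=(-\log V_i,B_i)$ a *pick*. It has budget $(\delta,\nu)$ if $\mathbb E\psi(B)\le\delta$ and $\mathbb EA\le\nu$.

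**Lemma 1 (The code carries the surprisal).** Take a scheme with budget $(\delta,\nu)$, let $r$ be the law of $Z$, and put $J'=-\log r(Z)$. Then $J'=J+A+B$ for a pick with budget $(\delta,\nu)$. Moreover, $\mathbb E\psi(J'-J)\le\delta+\nu$.

*Proof.* Set $V_z=P(z\mid S,C)$ and $B_z=\log(P(z\mid C)/r(z))$, and use $Z$ as the selected index. Since $(Z,C)$ determines $S$, we have $P(Z\mid C)=p(S)P(Z\mid S,C)$. This gives the decomposition. Next,

$$\mathbb EA=H(Z\mid S,C),\qquad \mathbb EB=I(Z;C),\qquad \mathbb Ee^{-B}\le\sum_zr(z)=1 .$$

Hence $\mathbb E\psi(B)\le\mathbb EB$. As $A\ge0$, we also have $\mathbb Ee^{-A-B}\le1$, so $\mathbb E\psi(A+B)\le\mathbb E(A+B)$. ∎

The lemma suggests two quantities:

$$\rho_p(\tau)=\inf\{I(J;W):W\text{ real},\ \mathbb E\psi(W-J)\le\tau\},$$

$$G(\delta,\nu)=\sup\{h(A+B):(A,B)\text{ a pick with budget }(\delta,\nu),\ A+B\text{ has a density}\}.$$

With $y=e^J$ and $y'=e^W$, the distortion $\psi(W-J)$ equals $y/y'-\log(y/y')-1$. Thus $\rho_p$ is the Itakura–Saito rate–distortion function of $1/p(S)$.

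The function $G$ does not involve the prior. It is nondecreasing, and it is concave because picks can be mixed. It is less than $+\infty$ because $\mathbb E|A+B|\le1+\delta+\nu$. The following lemma, proved in Appendix A, shows that it is finite away from the origin.

**Lemma 2 (Explicit constants).**

1. For $\delta>0$, let $k$ solve $\log k-\Gamma'(k)/\Gamma(k)=\delta$. Then
$$G(\delta,0)=\log\Gamma(k)+k(1+\delta-\log k).$$
2. For $\nu\ge\frac12$, $G(0,\nu)=\log(e\nu)$.
3. For $0<\nu<\frac12$,
$$G(0,\nu)=\min_{\theta\ge0}\Big\{(2+\theta)\nu+\log\int_0^{1/2}e^{-\theta h_b(x)}\,dx\Big\}.$$

Below half a nat of noise, the supremum is attained by splitting each probability into just two random parts.

**Proposition 1 (Lower bounds).** For every prior, $R_p(\delta,\nu)\ge\rho_p(\delta+\nu)$. Under Assumption 1, for fixed $(\delta,\nu)\ne(0,0)$,

$$R_{p_n}(\delta,\nu)\ge h_n-G(\delta,\nu)-o(1).$$

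The proof is in Appendix B.

### 5.3 What an Autoencoder Can Destroy

Without noise, any channel that compresses the surprisal can be imitated by relabeling the contents differently in each style.

**Proposition 2 (Deterministic construction).** For every prior and every $\tau\ge0$,

$$R_p(\tau+p_{\max},0)\le\rho_p(\tau).$$

The schemes that witness this bound encode each style by a permutation of $\mathbb S$.

With noise, we cut each probability into pieces according to a random partition. Each style then shuffles the pieces that have the same label. When $\delta=0$, these pieces have exactly equal masses, so the code is exactly independent of the style.

**Proposition 3 (General construction).** Under Assumption 1, for fixed $(\delta,\nu)\ne(0,0)$,

$$R_{p_n}(\delta,\nu)\le h_n-G(\delta,\nu)+o(1).$$

Appendices C and D contain the proofs.

### 5.4 Characterization of Guaranteed Content

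Propositions 1–3 combine into our main result.

**Theorem 1.**

1. For every finite prior and every $\delta\ge p_{\max}$,
$$\rho_p(\delta)\le R_p(\delta,0)\le\rho_p(\delta-p_{\max}).$$
2. Under Assumption 1, for every fixed $\delta,\nu\ge0$ that are not both zero,
$$R_{p_n}(\delta,\nu)=h_n-G(\delta,\nu)+o(1).$$

Relaxing the exact conditions therefore reduces the guarantee from $\frac12(1+o(1))\log n$ to $\log\log n+O(1)$ in Example 1. In Example 2 it falls from $\Theta(n)$ to $\frac12\log n+O(1)$. Both reductions occur even if reconstruction and independence stay exact and only $\nu$ is positive.

## 6 Conversion Error Bound

Since $I(S;Z)\ge H(S)-H(C)$, the extremal schemes need many styles. A large conversion error needs only two.

Let $S$ consist of $n$ independent tokens with laws $q_i$ whose entries are at least $\kappa>0$. An output sampled independently from the prior has expected token error rate

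$$e_0=\frac1n\sum_i\big(1-\|q_i\|_2^2\big).$$

**Proposition 4 (Two styles).** For $0<\eta\le\frac12$, there are two autoencoders with two equiprobable styles and perfect reconstruction, one with budget $(\eta^2/4,0)$ and one with budget $(0,h_b(\eta))$. For each, conversion from style 0 to style 1 has expected token error rate at least

$$e^{-2\eta}\Big(e_0-\frac1n\log\Big(2+\frac{n\log(1/\kappa)}\eta\Big)\Big).$$

The proof is in Appendix E. Taking $\eta=e^{-\sqrt n}$ gives error at least $e_0-O(n^{-1/2})$, with dependence or noise $e^{-\Omega(\sqrt n)}$.

Lemma 2 of Anonymous (2027) bounds the squared conversion error by $2(L^2\epsilon'+\epsilon)$. There $L$ is the decoder's Lipschitz constant, $\epsilon$ bounds the squared reconstruction error, and $\epsilon'$ bounds the squared distance between paired codes. Our first autoencoder can be realized on data of bounded diameter with $L=1$ and $\epsilon=0$. So, uniformly over priors, $\epsilon'$ cannot be replaced by any function of $I(Z;C)$ that tends to zero with it.

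In the second autoencoder, the noise is one nearly deterministic bit, which may belong to the generator. The encoder is then deterministic, exactly independent of the style, and of minimal entropy. Its conversions still fail.

## 7 Remark on Empirical Objective

Consider a reconstruction loss plus a penalty on $I(Z;C)$. Theorem 1 describes the worst models with zero reconstruction loss and a small penalty. Stirling's formula gives $G(\delta,0)=\frac12\log(4\pi e\delta)+o(1)$ as $\delta\to0$. In Example 2, letting first $n\to\infty$ and then $\delta\to0$,

$$R_{p_n}(\delta,0)=\tfrac12\log\frac{nv}{2\delta}+o(1).$$

Halving the dependence thus secures half a bit of content for the whole sequence.

A penalty on code entropy has the same limitation. By (2) and Propositions 1 and 2, for $\tau\ge p_{\max}$, the least $I(S;Z)$ over schemes with $H(Z)\le H(S)+\tau$ lies between $\rho_p(\tau)$ and $\rho_p(\tau-p_{\max})$.

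## 8 Related Work

**Identifiability of Conversion.** Anonymous (2027) settles the budget $(0,0)$, building on Shaham et al. (2022). Simai et al. (2026) derive preservation guarantees from the reconstruction error of a decoder that sees both code and attribute. Measure-preserving symmetries are a known obstacle to unpaired translation (see Shrestha et al., 2026). Wu (2026) proves stability of symmetry breaking under margin and complexity conditions. Our examples have no exact symmetry, and we compute the worst-case loss without such conditions. We know of no earlier determination of $R_p$ in this regime.

**Secrecy Systems.** A scheme is a cipher with message $S$, key $C$ and ciphertext $Z$. The closest result is due to Ho et al. (2012), who show that $I(S;Z)=0$ forces $H(Z)\ge\log|\mathbb S|$ and study the trade-off between $H(Z)$ and $I(Z;C)$ under that constraint. Their bound is the zero-rate endpoint of $\rho_p$, whereas we treat positive leakage. Splitting symbols into pieces, with binary expansions, is homophonic substitution (Günther, 1988; Jendal et al., 1989). Schieler and Cuff (2012) show that very small keys can force nearly maximal distortion, which is the phenomenon behind Proposition 4. Bucketing symbols by probability is standard in distribution testing (see Canonne and Wimmer, 2021).

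**Couplings and Functional Representations.** At $\delta=0$, a scheme is a functional representation. That literature minimizes $H(Z)$ or $H(S\mid Z)$ (Li and El Gamal, 2018), and includes lower bounds based on the surprisal (Shkel and Yadav, 2023). Li et al. (2026) use a best-case coupling to learn from unpaired data. We instead maximize $H(S\mid Z)$ under an entropy budget.

**Borrowed Tools.** We use Shannon's lower-bound argument, whose Itakura–Saito form appears in Buzo et al. (1986), the Bregman centroid property (Banerjee et al., 2005), and the dither identity of Zamir and Feder (1992). The laws of size-biased picks are the structural distributions studied by Pitman and Yor (1996). The decomposition in Appendix A is the classical perfect packing of decreasing densities (Karmarkar, 1982; Loulou, 1984).

## 9 Conclusion

For diffuse content priors and unrestricted encoders, the exact conversion guarantee depends on having neither residual dependence nor noise. With any fixed allowance for either, reconstruction and independence guarantee only a blurred surprisal, whose information content Theorem 1 determines. A stronger robust guarantee in this setting must use something further, such as a restricted architecture, a bounded number of styles, or paired examples. Proposition 4 shows that bounding the number of styles does not by itself ensure correct conversion.

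## A Proof of Lemma 2

We use Gibbs' inequality, $h(U)\le\mathbb E[-\log w(U)]$ for any probability density $w$.

**(1)** Here $A=0$. Let

$$w(b)=\frac{k^ke^{-k}}{\Gamma(k)}\,e^{-k\psi(b)},$$

which is the density of $B$ when $e^{-B}$ is gamma distributed with shape $k$ and mean one. Under $w$ we have $\mathbb E\psi(B)=\log k-\Gamma'(k)/\Gamma(k)$, which decreases from $\infty$ to $0$ as $k$ grows. For the stated $k$, Gibbs' inequality gives the formula, with equality at $w$.

**(2)** Here $B=0$. The density $w(a)=e^{-a/\nu}/\nu$ gives $\mathbb E[-\log w(A)]\le\log(e\nu)$. It remains to realize $w$ by a pick. We need a random partition whose parts have expected counting density $\lambda(x)=\nu^{-1}x^{1/\nu-2}$ on $(0,1)$. The selected part then has density $x\lambda(x)$, so $A$ has density $w$.

Since $\nu\ge\frac12$, the function $\lambda$ is nonincreasing. Put $\lambda_0=\lambda$ and

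$$\lambda_{j+1}(x)=\big(\lambda_j(x)-\lambda_j(2^{-j}-x)\big)\,\mathbf 1\{0<x<2^{-j-1}\}.$$

By induction, $\lambda_j$ is nonnegative, nonincreasing and supported on $(0,2^{-j})$. The difference $\gamma_j=\lambda_j-\lambda_{j+1}$ is nonnegative, bounded and symmetric about $2^{-j-1}$. Also $\sum_j\gamma_j=\lambda$.

Choose $j$ with probability $\int x\gamma_j(x)\,dx=2^{-j-1}\int\gamma_j$. These probabilities sum to $\int x\lambda(x)\,dx=1$. Draw $x$ with density proportional to $\gamma_j$, and take $2^j$ parts of size $x$ and $2^j$ parts of size $2^{-j}-x$. The expected counting density is $\sum_j\gamma_j=\lambda$.

**(3)** Put $N_\theta=\int_0^{1/2}e^{-\theta h_b(x)}dx$ and

$$w(a)=N_\theta^{-1}\exp\big(-2a-\theta h_b(e^{-a})\big),\qquad a\ge0 .$$

The symmetry of $h_b$ shows that $w$ integrates to one. In any partition, $h_b(V_i)\le-\sum_jV_j\log V_j$, because merging parts lowers entropy. Averaging gives $\mathbb Eh_b(e^{-A})\le\mathbb EA$. Hence, for every $\theta\ge0$,

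$$\mathbb E[-\log w(A)]\le(2+\theta)\nu+\log N_\theta .$$

For equality, use the partition $(T,1-T)$, where $T$ has density $e^{-\theta h_b(x)}/(2N_\theta)$ on $(0,1)$. Its pick has density $w$, and $\mathbb EA=\mathbb Eh_b(e^{-A})=\mathbb Eh_b(T)$. This mean decreases continuously from $\int_0^1h_b=\frac12$ to $0$ as $\theta$ grows. Choose $\theta$ so that it equals $\nu$. ∎

Cases (2) and (3) also prove the following fact. For each $\nu>0$ there is a continuous, exponentially decaying density $w$ on $[0,\infty)$ such that

$$\mathbb E[-\log w(A)]\le G(0,\nu)\quad\text{for every pick with budget }(0,\nu).\tag{3}$$

## B Proof of Proposition 1

In Lemma 1, $J$ is a function of $S$ and $J'$ is a function of $Z$. Hence $I(S;Z)\ge I(J;J')\ge\rho_p(\delta+\nu)$.

For the second claim, fix $0<\eta\le1$. Data processing gives

$$I(S;Z)\ge I(J-\xi_\eta;J')=h(J-\xi_\eta)-h(J'-J+\xi_\eta\mid J')\ge h(J+\xi_\eta)-h(A+B+\xi_\eta).$$

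By Assumption 1, the first term on the right is $h_n+o(1)$. It suffices to bound $h(A+B+\xi_\eta)$ by $G(\delta,\nu)+o_\eta(1)$ as $\eta\to0$, uniformly over picks.

Suppose $\delta>0$. By (1), the pair $(A,B+\xi_\eta)$ is a pick with budget $(\delta+5\eta(1+\delta),\nu)$. The finite concave function $G(\cdot,\nu)$ is continuous at $\delta$, which gives the bound.

Suppose $\delta=0$, so that $B=0$. With $w$ as in (3), put

$$w_\eta(u)=\sup\{w(a):a\ge0,\ 0\le u-a\le\eta\},\qquad u\ge0 .$$

Then $w_\eta(A+\xi_\eta)\ge w(A)$. Gibbs' inequality and (3) give $h(A+\xi_\eta)\le G(0,\nu)+\log\int w_\eta$. By dominated convergence, $\int w_\eta\to1$. ∎

## C Proof of Proposition 2

Take $W$ with $\mathbb E\psi(W-J)\le\tau$, generated from $S$ through $J$. We may assume that $W$ takes finitely many values. To see this, apply Carathéodory's theorem to the vector formed by the posterior law of $J$ given $W$, its entropy, and the conditional distortion.

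Put $y(w)=\mathbb E[e^J\mid W=w]$. Given $W=w$, the expected distortion is minimized by the reproduction $\log y(w)$, with value $\log y(w)-\mathbb E[J\mid W=w]$. Therefore

$$\mathbb E\log y(W)\le H(S)+\tau .$$

Define $n_w=\sum_sP(w\mid s)=P(w)y(w)$, so that $\sum_wn_w=K:=|\mathbb S|$. Partition $[0,K)$ into intervals $I_w$ of lengths $n_w$, arranged in increasing order of $y(w)$. Draw $T$ uniformly from $I_W$ and put $Z=\lfloor T\rfloor$. The density $g$ of $T$ equals $1/y(w)$ on $I_w$. So $g$ is nonincreasing, $g\le p_{\max}$, and $h(T)=\mathbb E\log y(W)$.

For each $z\in\{0,\dots,K-1\}$,

$$\sum_sP(z\mid s)=\sum_w n_w\,\frac{|I_w\cap[z,z+1)|}{n_w}=1 .$$

The channel from $S$ to $Z$ is thus doubly stochastic. By Birkhoff's theorem it is a finite mixture of permutations. Let the style choose the permutation. This gives a scheme without noise in which $I(S;Z)\le I(S;W)=I(J;W)$.

Finally, let $\bar g_z=\int_z^{z+1}g$. Using $\log x\le x-1$,

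$$H(Z)-h(T)=\sum_z\int_z^{z+1}g\log\frac g{\bar g_z}\le\sum_z\Big(\sup_{[z,z+1)}g-\bar g_z\Big)\le p_{\max}.$$

The last step telescopes because $g$ is monotone. By (2), $I(Z;C)=H(Z)-H(S)\le\tau+p_{\max}$. Take the infimum over $W$. ∎

## D Proof of Proposition 3

**Lemma 3 (Bounded perturbations).** Let Assumption 1 hold, and let $U_n$ depend on $J_n$ in any way, with $\mathbb E|U_n|\le M$. If $J_n+U_n$ has a density, then $h(J_n+U_n)\le h_n+o(1)$. If it takes values in $\eta\mathbb Z$ for a fixed $\eta$, then $H(J_n+U_n)\le h_n-\log\eta+o(1)$.

*Proof.* For integrable $X$, the density of $X+\xi_D$ at $t$ is $P(t-D<X\le t)/D$. Integrating over one period gives the dither identity

$$h(X+\xi_D)=\log D+H\big(\lfloor(X+\xi_D)/D\rfloor\mid\xi_D\big).$$

Let $Q$ and $Q'$ be these floors for $X=J_n$ and $X=J_n+U_n$. Then

$$h(J_n+U_n)\le h(J_n+U_n+\xi_D)\le h(J_n+\xi_D)+H(Q'-Q).$$

The integer $Q'-Q$ has mean absolute value $\mathbb E|U_n|/D\le M/D$. Its entropy therefore tends to zero as $D\to\infty$, uniformly in $n$. Let $n\to\infty$ and then $D\to\infty$. For the lattice statement, apply the first statement to $U_n+\xi_\eta$. ∎

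**The case $\nu=0$.** Fix $0<\delta'<\delta$, and let $B$ be independent of $J_n$ and attain $G(\delta',0)$. For large $n$, Proposition 2 and Lemma 3 give

$$R_{p_n}(\delta,0)\le I(J_n;J_n+B)=h(J_n+B)-h(B)\le h_n-G(\delta',0)+o(1).$$

Let $\delta'\uparrow\delta$.

**The case $\nu>0$.** Fix $0<\zeta<1$ and a pick with budget $(\zeta\delta,\zeta\nu)$ for which $U=A+B$ has finite differential entropy. By concavity, $G(\zeta\delta,\zeta\nu)\to G(\delta,\nu)$ as $\zeta\uparrow1$. It is therefore enough to prove

$$\limsup_n\big(R_{p_n}(\delta,\nu)-h_n\big)\le-h(U).\tag{4}$$

Take a small $\eta$ for which $(\log2)/\eta$ is an integer at least 2. We use the following estimate twice. If $t\le2\eta$ has binary expansion $t=\sum_{l\in F}2^{-l}$, then

$$\sum_{l\in F}l\,2^{-l}=O(\eta\log(1/\eta)).\tag{5}$$

*Step 1: round the partition.* For each $V_i>0$, put $A_i=-\log V_i$ and

$$a_i=\lceil A_i\rceil_\eta,\qquad b_i=\lceil A_i+B_i\rceil_\eta-a_i .$$

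Then $e^{-\eta}V_i\le e^{-a_i}\le V_i$ and $|b_i-B_i|\le\eta$. Also $b_i=0$ whenever $B_i=0$. Expand the deficit $1-\sum_ie^{-a_i}\le\eta$ in binary, and append the pair $(l\log2,0)$ for each term $2^{-l}$.

The result is a random *pattern* $\omega$: a list of pairs $(a,b)\in(\eta\mathbb Z)^2$ with $\sum e^{-a}=1$. Weight its pairs by $e^{-a}$. Let $\alpha(\omega)$ be the mean of $a$, $\beta(\omega)$ the mean of $\psi(b)$, and $\mu_\omega$ the law of $a+b$. By (1) and (5),

$$\mathbb E\alpha\le\zeta\nu+O(\eta\log(1/\eta)),\qquad \mathbb E\beta\le\zeta\delta+5\eta(1+\delta),\qquad \mu:=\mathbb E\mu_\omega\ge e^{-\eta}\,\mathrm{Law}(\lceil U\rceil_\eta).\tag{6}$$

If $\delta=0$, then $\beta=0$ almost surely.

By the strong law, we can fix a sequence of patterns $\omega_1,\omega_2,\dots$ whose running averages $\bar\alpha_N,\bar\beta_N,\bar\mu_N$ converge to $\mathbb E\alpha,\mathbb E\beta,\mu$, the last pointwise. If $\delta=0$, we take all their marks $b$ to be zero. The sequence does not depend on $n$.

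*Step 2: cut the prior.* Give each content the level $j(s)=\lceil-\log p_n(s)\rceil_\eta$. Then

$$p_n(s)=e^{-j(s)}(1+t_s),\qquad 0\le t_s<e^\eta-1\le2\eta .$$

Let $N_j$ be the number of contents at level $j$. On nonempty levels, the numbers $e^{-j}$ are distinct terms of a geometric progression and are at most $p_{\max}$. So, for fixed $N$,

$$P(N_{j(S)}\le N)\le\frac{Ne^\eta p_{\max}}{1-e^{-\eta}}\longrightarrow0 .\tag{7}$$

Create $N_j$ *slots* at level $j$. Cut slot $k$ into one piece for each pair $(a,b)$ of $\omega_k$. Also give each content $s$ a private piece with $(a,b)=(l\log2,0)$ for each binary term $2^{-l}$ of $t_s$. A piece $y$ at level $j$ has

$$\text{mass } m(y)=e^{-j-a(y)},\qquad \text{label }\ell(y)=j+a(y)+b(y)\in\eta\mathbb Z .$$

The masses sum to one. The pieces form the code alphabet. The sum $\Sigma=\sum_ye^{-\ell(y)}=\sum_ym(y)e^{-b(y)}$ is finite, since $e^{-b}\le2+2\psi(b)$. Hence each label belongs to finitely many pieces.

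*Step 3: define the styles.* A style is a pair $(\sigma,\pi)$. Here $\sigma$ matches the contents of each level with its slots, and $\pi$ is a label-preserving permutation of the pieces.

The private pieces of $s$ and the pieces of slot $\sigma(s)$ have total mass $p_n(s)$. The encoder selects one of them, $Y$, with probability $m(Y)/p_n(s)$, and outputs $Z=\pi(Y)$. Undoing $\pi$ and $\sigma$ recovers $s$, so reconstruction is perfect.

In every style $c$, the piece $Y$ has law $m$. Therefore, by (5),

$$H(Z\mid S,C=c)=\mathbb E\big[a(Y)+\log(1+t_S)\big]\le\mathbb E\bar\alpha_{N_{j(S)}}+O(\eta\log(1/\eta)).$$

Put $\tilde r(z)=e^{-\ell(z)}/\Sigma$. Since $\pi$ preserves labels,

$$\mathrm{KL}(P_{Z\mid c}\,\|\,\tilde r)=\mathbb Eb(Y)+\log\mathbb Ee^{-b(Y)}\le\mathbb E\psi(b(Y))\le\mathbb E\bar\beta_{N_{j(S)}} .$$

The average of these divergences over styles bounds $I(Z;C)$. The running averages converge and are bounded. By (6) and (7), for small $\eta$ and all large $n$, every distribution over these styles has budget $(\delta,\nu)$. When $\delta=0$, the divergences are exactly zero.

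*Step 4: compute the retained content.* Choose $\sigma$ uniformly, and choose $\pi$ independently and uniformly on each label class. Put $L=\ell(Y)=\ell(Z)$. Given $(S,L)$, the code is uniform on its label class. Thus

$$I(S;Z)=H(L)-H(L\mid S).$$

We have $|L-J_n|\le\eta+a(Y)+1+\psi(b(Y))$, whose mean is bounded in $n$ by Step 3. Lemma 3 gives $H(L)\le h_n-\log\eta+o(1)$.

Given $S=s$, the law of $L-j(s)$ dominates $e^{-\eta}\bar\mu_{N_{j(s)}}$. By concavity and nonnegativity of entropy, its entropy is at least $e^{-\eta}H(\bar\mu_{N_{j(s)}})$. Fatou's lemma gives $\liminf_NH(\bar\mu_N)\ge H(\mu)$. Using (7) and then (6),

$$\liminf_nH(L\mid S)\ge e^{-\eta}H(\mu)\ge e^{-2\eta}H(\lceil U\rceil_\eta)\ge e^{-2\eta}\big(h(U)-\log\eta\big).$$

Consequently,

$$\limsup_n\big(I(S;Z)-h_n\big)\le-e^{-2\eta}h(U)+(1-e^{-2\eta})\log(1/\eta).\tag{8}$$

*Step 5: use finitely many styles.* For fixed $n$, sample $M$ styles independently as in Step 4, and let $C$ be uniform on the sample. The budget still holds by Step 3. As $M\to\infty$, the law of $(S,Z)$ converges almost surely to that of Step 4. The convergence is pointwise, and hence in total variation. Since $\mathbb S$ is finite, $I(S;Z)$ converges too.

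So (8) holds with $R_{p_n}(\delta,\nu)$ in place of $I(S;Z)$. Letting $\eta\to0$ proves (4). ∎

## E Proof of Proposition 4

Let $j(s)=\lceil-\log p(s)\rceil_\eta$, and let $\pi$ be a permutation of $\mathbb S$ that preserves $j$.

**Without noise.** Encode $s$ as $s$ in style 0 and as $\pi^{-1}(s)$ in style 1. The likelihood ratio of the two code laws lies in $[e^{-\eta},e^\eta]$. Hence $|2P(C=0\mid Z)-1|\le\tanh(\eta/2)\le\eta/2$. Bounding relative entropy by the chi-square divergence gives $I(Z;C)\le\eta^2/4$. Conversion from style 0 to style 1 outputs $\pi(S)$.

**With exact independence.** Draw a bit $F$ with $P(F=0\mid S=s)=e^{-j(s)}/p(s)\ge1-\eta$. In style 0, output $(S,F)$. In style 1, output $(\pi^{-1}(S),0)$ if $F=0$, and $(S,1)$ otherwise. The probability $P(S=s,F=0)=e^{-j(s)}$ is invariant under $\pi$, so the two code laws agree. The noise is $H(F\mid S)\le h_b(\eta)$. Conversion outputs $\pi(S)$ whenever $F=0$.

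**The error.** Let $\Delta$ be the normalized Hamming distance. In both cases the expected error is at least $\sum_se^{-j(s)}\Delta(s,\pi(s))$. Choose $\pi$ uniformly on each level. Put $\Lambda=j(S)$, and let $\tilde S$ be a conditionally independent copy of $S$ given $\Lambda$. On a level of size $N_j$ we have $p(s)\le e^{\eta}e^{-j}$ and $P(s\mid\Lambda=j)\le e^\eta/N_j$. The average of the sum over $\pi$ is therefore at least $e^{-2\eta}\,\mathbb E\Delta(S,\tilde S)$.

Vectors with zero sum satisfy $\|x\|_2^2\le\frac12\|x\|_1^2$. Pinsker's inequality and independence of the tokens now give

$$\mathbb E\Delta(S,\tilde S)=e_0-\frac1n\sum_i\mathbb E\|P_{S_i\mid\Lambda}-q_i\|_2^2\ge e_0-\frac1n\sum_iI(S_i;\Lambda)\ge e_0-\frac{H(\Lambda)}n .$$

The variable $\Lambda$ takes at most $2+n\log(1/\kappa)/\eta$ values. Some $\pi$ attains at least the average, which proves the bound. ∎

**The realizations used in Section 6.** Let $u(s)$ concatenate the one-hot token vectors, scaled by $1/\sqrt{2n}$, so that $\|u(s)-u(s')\|_2^2=\Delta(s,s')$. For the first autoencoder, take $f(s,c)=(u(s),c)$ and embed the code $z$ as $(u(z),u(\pi(z)))$. Each decoder selects one block and appends the style, so it is 1-Lipschitz. For the second, take $X=(S,F,C)$. Then $H(Z)=H(X\mid C)$, the least entropy compatible with reconstructing $X$.

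## F Verification of the Examples

**Example 1.** The probabilities are distinct. With $c_n=\sum_{k\le n}1/k$, we have $p_{\max}=1/c_n\to0$ and $H(S)=\log c_n+c_n^{-1}\sum_{k\le n}(\log k)/k\sim\frac12\log n$.

The density of $J_n-\log c_n+\xi_\eta$ is $g_n/c_n$, where

$$g_n(t)=\frac1\eta\sum_{k\le n,\ t-\eta<\log k\le t}\frac1k .$$

For fixed $\eta$, these functions are uniformly bounded and supported on $[0,\log n+\eta]$. They are uniformly close to one on $[T,\log n]$ when $T$ is large. Hence

$$h(J_n+\xi_\eta)=\log c_n-c_n^{-1}\int g_n\log g_n=\log\log n+o(1).$$

**Example 2.** If two sequences differ at position $i$, their log-probability ratio contains an atomless summand that is independent of the other summands. So all probabilities are almost surely distinct. Also $p_{\max}\le(1-\kappa)^n$, and each token has entropy bounded away from zero.

For the entropy we follow the standard Fourier proof of the local limit theorem. Let $\varphi_i$ be the characteristic function of the centered surprisal of token $i$, and let $v_i$ be its variance. Almost surely, $\sigma_n^2=\sum_{i\le n}v_i\sim nv$. The summands are uniformly bounded, so the central limit theorem holds and $|\varphi_i(t)|\le e^{-v_it^2/3}$ on a fixed neighborhood of zero.

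For $t\ne0$, absolute continuity gives $\mathbb E|\varphi_1(t)|<1$. The functions $|\varphi_i|$ are uniformly Lipschitz, so their averages almost surely converge to $\mathbb E|\varphi_1|$ uniformly on compact sets. By the arithmetic–geometric mean inequality, $\prod_{i\le n}|\varphi_i|$ is exponentially small on every compact set that excludes zero.

Let $\phi$ be the standard normal density. For continuous integrable $g$ with compactly supported Fourier transform, Fourier inversion and dominated convergence give

$$\sup_x\Big|\sigma_n\,\mathbb Eg(J_n-x)-\phi\Big(\frac{x-\mathbb EJ_n}{\sigma_n}\Big)\int g\Big|\longrightarrow0 .$$

The indicator of an interval lies between two such functions with arbitrarily close integrals, namely Selberg's minorant and majorant. So the density $f_n$ of $(J_n+\xi_\eta-\mathbb EJ_n)/\sigma_n$ converges uniformly to $\phi$.

Eventually $f_n\le1$, and Fatou's lemma gives $\liminf h(f_n)\ge h(\phi)$. The variances tend to one, so the Gaussian maximum-entropy bound gives $\limsup h(f_n)\le h(\phi)$. Thus $h(J_n+\xi_\eta)=\frac12\log(2\pi e\,nv)+o(1)$ for every $\eta>0$. ∎

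## G Limitations

Our results concern the worst case over unrestricted encoders. They do not show that gradient training finds these encoders, or that small networks can represent them. The lower bounds concern information in the code, which a particular decoder may fail to use. Part 2 of Theorem 1 keeps the budget fixed as $n$ grows. When both budgets are positive, it gives the constant as a variational formula rather than in closed form. Allowing reconstruction errors would leave our counterexamples valid, but the matching lower bounds would need a new argument.
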